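# THE COST OF REAL ARITHMETIC IN DEFLATING AN ARNOLDI FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converged Ritz values of a real matrix are usually deflated in real arithmetic. We determine how much accuracy this restriction can cost. Suppose that a complex subspace of dimension $j$ can be locked in a real Arnoldi factorization of length $m$ with relative backward error $\tau$. We prove that some real subspace of dimension at least $j$ can then be locked with relative backward error $O(m^7\sqrt{\tau})$. No assumption is made on conditioning or on the separation of the Ritz values. The exponent $1/2$ is the best that holds for all $j$. For any $\alpha>1/2$, weighted cyclic shifts give factorizations in which $j$ is as large as we please, while the real subspaces with error $O(\tau^\alpha)$, as $\tau\to0$, have dimension bounded in terms of $\alpha$ alone. The same results compare the real and complex distances from a single-output system to one with $j$ unobservable modes.

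**Key words.** Arnoldi method, deflation, locking, real arithmetic, backward error, distance to uncontrollability

**AMS subject classifications.** 65F15, 65G50, 93B07

## 1. Introduction.

A restarted Arnoldi iteration *locks* converged Ritz vectors by discarding a small residual, so that their span becomes invariant for a nearby matrix. The Ritz values of a real matrix may be complex, but practical codes keep the factorization real. The locked subspace must then be real as well.

Lehoucq and Sorensen [10, §6.1] noticed that this causes a difficulty. If the real and imaginary parts of a converged Ritz vector are nearly parallel, the plane they span may have a much larger residual than the vector itself. They show that the Ritz value is then nearly real, and they propose to lock a single real vector. For several Ritz vectors, their locking procedure assumes that the matrix of real and imaginary parts is well conditioned.

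This paper asks whether a better real procedure could dispense with that assumption. We allow the procedure to choose *any* real subspace of the Krylov space, and we compare it with locking in complex arithmetic. Errors below are relative to the norm of the factorization.

- For all $1\le\ell\le j$ there are real factorizations of length $2j$ in which $j$ complex Ritz vectors can be locked with error $\tau$, while every real subspace of dimension at least $2\ell-1$ has error at least a multiple of $\tau^{(\ell+1)/(2\ell+1)}$. The multiple depends only on $j$ and $\ell$, and $\tau$ may be arbitrarily small.
- In every real factorization of length $m$, complex error $\tau$ in dimension $j$ implies real error $O(m^7\sqrt\tau)$ in some dimension at least $j$.

Thus real arithmetic can lose a fraction of the correct digits arbitrarily close to one half, and apart from a polynomial factor it need never lose more. Both statements concern exact arithmetic and the single vector Arnoldi method.

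The backward error of locking is defined in §2, where one Ritz pair is also treated. The lower bound is proved in §3 and the upper bound in §4. Earlier work is compared with ours in §5.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_a$ is the $a$th coordinate vector, and $\mathrm i=\sqrt{-1}$. The field $\mathbf F$ is $\mathbf R$ or $\mathbf C$. The constants $C$, $C_1$, and those implied by $O(\cdot)$ in §4 are absolute.

## 2. The backward error of locking.

Let
$$AV=VH+fe_m^T,\qquad V^TV=I_m,\qquad V^Tf=0$$
be an Arnoldi factorization of $A\in\mathbf R^{n\times n}$. Put
$$c=\|f\|e_m^T,\qquad \nu=\left\|\begin{bmatrix}H\\ c\end{bmatrix}\right\|=\|AV\|.$$
For a subspace $\mathcal S\subseteq\mathbf F^m$ with orthogonal projector $\Pi$, define
$$\delta(\mathcal S)=\left\|\begin{bmatrix}(I-\Pi)H\Pi\\ c\,\Pi\end{bmatrix}\right\|. \tag{2.1}$$
If $\mathcal S$ is spanned by one eigenvector of $H$, this is the usual Ritz estimate. The following standard fact shows that no locking procedure can do better than (2.1).

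LEMMA 2.1. *The least norm of a matrix $E\in\mathbf F^{n\times n}$ for which $V\mathcal S$ is invariant under $A+E$ is $\delta(\mathcal S)$.*

*Proof.* Let $Q$ be an orthonormal basis of $\mathcal S$ and let $U=VQ$. The matrix
$$R=(I-UU^H)AU=V(I-\Pi)HQ+fe_m^TQ$$
has norm $\delta(\mathcal S)$. Invariance under $A+E$ means that $R=-(I-UU^H)EU$. Hence $\|E\|\ge\|R\|$, with equality for $E=-RU^H$. □

Our subject is the comparison of the two numbers
$$\delta_j^{\mathbf F}=\min\{\delta(\mathcal S):\ \mathcal S\subseteq\mathbf F^m,\ \dim\mathcal S\ge j\},\qquad \mathbf F=\mathbf R,\mathbf C.$$
Complexification preserves $\delta$, so $\delta_j^{\mathbf C}\le\delta_j^{\mathbf R}\le\nu$. Dimensions larger than $j$ are allowed so that a real procedure is never forced to split a conjugate pair.

These definitions make sense for any real square matrix $H$ and real row $c$. The argument of Lemma 2.1 shows that $\delta_j^{\mathbf F}$ is the distance over $\mathbf F$ from $(H,c)$ to the pairs whose unobservable subspace has dimension at least $j$.

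For $j=1$ it is enough to balance the two alternatives of [10, §6.1]. We record the calculation for comparison with the block case.

PROPOSITION 2.2. $\delta_1^{\mathbf R}\le5\nu^{1/3}(\delta_1^{\mathbf C})^{2/3}$.

*Proof.* Let $\nu=1$ and $\tau=\delta_1^{\mathbf C}$. An eigenvector of the compression of $H$ to an optimal subspace gives a unit vector $x$ and real $a,b$ with
$$\|Hx-(a+\mathrm ib)x\|^2+|cx|^2\le\tau^2.$$
Choose the phase so that $x=y+\mathrm iz$ with $y^Tz=0$ and $\|y\|\ge\|z\|=\zeta$. If $\zeta>\tau^{1/3}$, the plane spanned by $y$ and $z$ has error at most $\tau/\zeta\le\tau^{2/3}$. Otherwise, multiplying $Hz-az-by$ by $y^T/\|y\|$ gives $|b|\,\|y\|\le\zeta+\tau$. The line spanned by $y$ then has error at most
$$(|b|\zeta+\tau)/\|y\|\le2\zeta^2+3\tau\le5\tau^{2/3}.\qquad\square$$

## 3. A lower bound for real deflation.

Fix integers $1\le\ell\le j$ and a number $0<\rho<1$, and let $m=2j$. Let $Z$ be the orthogonal matrix with $Ze_a=e_{a+1}$ for $a<m$ and $Ze_m=-e_1$. Define
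$$D=\operatorname{diag}(\underbrace{1,\dots,1}_{j-\ell},\rho^{-1},\rho^{-2},\dots,\rho^{-\ell},\underbrace{1,\dots,1}_{j}),$$
$$H=\rho DZD^{-1},\qquad c=\rho^{\ell+1}e_m^T. \tag{3.1}$$
The matrix $H$ is an unreduced upper Hessenberg weighted cyclic shift. Its nonzero entries have modulus $1$ in $\ell$ columns, $\rho^{\ell+1}$ in column $j$, and $\rho$ elsewhere. Hence $1\le\nu\le\sqrt2$. The pair is produced by $m$ Arnoldi steps on $\left[\begin{smallmatrix}H&0\\ c&0\end{smallmatrix}\right]$ with starting vector $e_1$.

THEOREM 3.1. *The factorization* (3.1) *has the following properties.*

(a) *Every Ritz estimate is at most $\rho^{2\ell+1}$. Moreover, $j$ of the eigenvectors of $H$ span a subspace with $\delta\le\rho^{2\ell+1}$.*

(b) *Every real subspace $\mathcal S$ of dimension at least $2\ell-1$ satisfies*
$$\delta(\mathcal S)>\frac{\rho^{\ell+1}}{16\,j^{\ell+2}}.$$

We make three comments before the proof.

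1. The obstruction is not one of parity. For fixed $\ell$, complex arithmetic locks half of an arbitrarily long factorization. Below the error in (b), real arithmetic locks at most $2\ell-2$ vectors.
2. For $\ell=1$, part (b) covers every nonzero real subspace. The exponent in Proposition 2.2 is therefore optimal.
3. The smallest case is $H=\left[\begin{smallmatrix}0&-1\\ \rho^2&0\end{smallmatrix}\right]$ with $\|f\|=\rho^2$. For $\rho=2^{-18}$, both Ritz estimates are at most $2^{-54}$, yet every real deflation perturbs $A$ by more than $2^{-40}$.

*Proof.* The eigenvalues of $Z$ are the roots of $\omega^{2j}=-1$. They lie at distance at least $2/j$ from one another and at least $1/j$ from the real axis. The eigenvectors $u(\omega)=(\omega^{j-a})_{a=1}^m$ are orthogonal and have norm $\sqrt{2j}$. Call $\omega$ *positive* if $\omega^{-j}=\mathrm i$ and *negative* if $\omega^{-j}=-\mathrm i$. There are $j$ roots of each kind, and conjugation exchanges the two kinds.

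The eigenvector $x=Du(\omega)$ of $H$ has $x_j=\rho^{-\ell}$ and $x_m=\pm\mathrm i$. This gives the bound on the Ritz estimates. The eigenvectors with positive $\omega$ span an invariant subspace on which $x_m=\mathrm i\rho^\ell x_j$. On that subspace $|cx|\le\rho^{2\ell+1}\|x\|$, which proves (a).

For (b), suppose that
$$\theta:=\delta(\mathcal S)/\rho^{\ell+1}\le1/(16j^{\ell+2}).$$
The subspace $\mathcal S$ is invariant under $H-(I-\Pi)H\Pi$. Since $\|D\|\|D^{-1}\|=\rho^{-\ell}$, the subspace $D^{-1}\mathcal S$ is invariant under a real matrix $\tilde Z$ with $\|\tilde Z-Z\|\le\theta$.

By the Bauer–Fike theorem and continuity, $\tilde Z$ has exactly one eigenvalue within $\theta$ of each $\omega$. That eigenvalue is at least $1/j$ from the other roots. Since $Z$ is normal, the sine of the angle between its eigenvector and $u(\omega)$ is at most $j\theta$. The eigenvector can therefore be scaled to have the form
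$$u(\omega)+p(\omega),\qquad\|p(\omega)\|\le2j^{3/2}\theta. \tag{3.2}$$

The complexification $\mathcal W$ of $D^{-1}\mathcal S$ is spanned by vectors (3.2), and their labels $\omega$ form a set closed under conjugation. Exactly half of these labels are positive. So they include $\ell$ positive roots $\omega_1,\dots,\omega_\ell$ and a negative root $\omega_0$. Let $X$ and $Y$ have columns $u(\omega_l)$ and $p(\omega_l)$, respectively, for $0\le l\le\ell$.

Let $T$ be the square matrix formed from rows $j,j-1,\dots,j-\ell+1$ and $m$ of $X$. Its entries are the values at the points $\omega_l$ of the functions
$$1,\ \omega,\ \dots,\ \omega^{\ell-1},\ \omega^{-j}.$$
The rows of $T^{-1}$ are the coefficient vectors of the cardinal functions for this interpolation problem. These functions are
$$\chi(\omega)=\frac{\mathrm i-\omega^{-j}}{2\mathrm i}\qquad\text{and}\qquad L_l(\omega)-L_l(\omega_0)\chi(\omega),\quad1\le l\le\ell,$$
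where the $L_l$ are the Lagrange polynomials for $\omega_1,\dots,\omega_\ell$. On the unit circle $|L_l|\le j^{\ell-1}$. By Parseval's identity, each coefficient vector has norm at most $2j^{\ell-1}$. Using $\ell+1\le2j$, we obtain
$$\|T^{-1}\|\le2\sqrt{2j}\,j^{\ell-1},\qquad\|T^{-1}\|\,\|Y\|\le8j^{\ell+3/2}\theta\le\tfrac12.$$

The same rows of $X+Y$ thus form a matrix whose inverse has norm at most $2\|T^{-1}\|$. It follows that $\mathcal W$ contains a vector $x$ with
$$x_{j-\ell+1}=\dots=x_j=0,\qquad x_m=1,\qquad\|x\|\le2\|T^{-1}\|(\|X\|+\|Y\|)\le8j^\ell+1.$$
This vector satisfies $Dx=x$, so it lies in the complexification of $\mathcal S$. Therefore $\rho^{\ell+1}=|cx|\le\delta(\mathcal S)\|x\|$. This says that $1\le\theta\|x\|\le9/16$, a contradiction. □

COROLLARY 3.2. *For every $\alpha>1/2$ there is an integer $j_0$ such that, for each $j\ge j_0$, the ratio $\delta_{j_0}^{\mathbf R}/(\delta_j^{\mathbf C})^\alpha$ is unbounded over real Arnoldi factorizations of length $2j$ with $1\le\nu\le\sqrt2$. The same is true of $\delta_j^{\mathbf R}/(\delta_j^{\mathbf C})^\alpha$.*

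*Proof.* Choose $\ell$ with $(\ell+1)/(2\ell+1)<\alpha$, set $j_0=2\ell-1$, and let $\rho\to0$. □

## 4. Constructing a real subspace.

We now show that the exponent $1/2$ is always attained.

THEOREM 4.1. *For every real $m\times m$ matrix $H$, every real row $c$, and every $1\le j\le m$,*
$$\delta_j^{\mathbf R}\le Cm^7\sqrt{\nu\,\delta_j^{\mathbf C}}.$$

A natural attempt is to truncate the singular value decomposition of $[\operatorname{Re}Q\ \ \operatorname{Im}Q]$, where $Q$ is a basis of the complex subspace. That requires a gap in the singular values, and the gap one can guarantee deteriorates as $j$ grows. We work instead with the part of the factorization that is *not* locked. It can be encoded by polynomials that nearly satisfy a real linear equation, so that real parts may be taken.

Section 4.1 gives an estimate for the zeros of polynomials. It is used in §4.2 to write $c$ as a short sum of approximate left eigenvectors. A well-conditioned real part of this sum is selected in §4.3, and its null space is the subspace to be locked.

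### 4.1. The motion of simple zeros.

We use Koebe's one-quarter and growth theorems [4, Chapter 2]. If $\phi$ is analytic and injective on $|\theta|<\epsilon$, then its image contains the open disc of radius $\epsilon|\phi'(0)|/4$ about $\phi(0)$, and
$$|\phi(\theta)-\phi(0)|\le|\phi'(0)|\,|\theta|\,(1-|\theta|/\epsilon)^{-2}.$$

LEMMA 4.2. *Let $g$ be monic of degree $k\ge2$ and let $\deg h<k$. Suppose that $g+\theta h$ has only simple zeros for every complex $|\theta|<\epsilon$. Let $\mu_1,\dots,\mu_k$ be the zeros of $g$ and put $\Delta_l=\min_{p\ne l}|\mu_l-\mu_p|$. Then*
$$|h(\mu_l)|\le4\epsilon^{-1}\Delta_l|g'(\mu_l)|.$$
*For $|\theta|\le\epsilon/2$, the zeros of $g+\theta h$ can be labelled so that $|\mu_l(\theta)-\mu_l|\le16|\theta|\Delta_l/\epsilon$.*

*Proof.* The zeros are given on the disc by $k$ analytic functions $\mu_l(\theta)$, no two of which ever meet, and $\mu_l'(0)=-h(\mu_l)/g'(\mu_l)$. A point that is a zero for two values of $\theta$ is a common zero of $g$ and $h$, so it is the value of a constant branch. A nonconstant branch $\mu_l(\theta)$ is therefore injective and omits every $\mu_p$ with $p\ne l$. The one-quarter theorem gives $|\mu_l'(0)|\le4\Delta_l/\epsilon$, and the growth theorem gives the second claim. Both claims are trivial for a constant branch. □

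If $g$ is real and $\mu_l$ is not, then $\Delta_l\le2|\operatorname{Im}\mu_l|$. This factor will compensate for the alignment of real and imaginary parts.

### 4.2. An expansion closed under conjugation.

LEMMA 4.3. *Let $\nu=1$ and $\delta_j^{\mathbf C}\le\tau<\|c\|$. There are an integer $1\le k\le m-j$, a real vector $v$ with $\|v\|\le\sqrt m$, and triples $(\mu_l,x_l,\Delta_l)$, $1\le l\le k$, with the following properties. The $\mu_l$ are distinct complex numbers, the $x_l$ are rows, and the $\Delta_l$ are positive. The set of triples is closed under conjugation, and*
$$|\mu_l|\le8m,\qquad\Delta_l\le16m,\qquad\Delta_l\le2|\operatorname{Im}\mu_l|\ \text{ if }\mu_l\notin\mathbf R. \tag{4.1}$$
*With $G=H-vc$,*
$$\|x_l\|\le C_1m^{5/2},\qquad\|x_lG-\mu_lx_l\|\le C_1m^6\tau,\qquad\Big\|c-\sum_l\Delta_lx_l\Big\|\le2\tau. \tag{4.2}$$

*Proof.* **Step 1: polynomials.** Among the complex subspaces with $\delta\le\tau$, take one of largest dimension and call it $\mathcal S$. Its codimension $k$ satisfies $1\le k\le m-j$. Let $P\in\mathbf C^{k\times m}$ have orthonormal rows and null space $\mathcal S$. Put $B=PHP^H$ and
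$$q(\lambda)=\det(\lambda I-B),\qquad r(\lambda)=cP^H\operatorname{adj}(\lambda I-B)P,\qquad s=[\,q\ \ r\,].$$
Using $PH=BP+PH\Pi$ and $r=r(I-\Pi)$, we find
$$r(\lambda I-H)-qc=-sF,\qquad F=\begin{bmatrix}c\,\Pi\\(I-\Pi)H\Pi\end{bmatrix},\qquad\|F\|\le\tau. \tag{4.3}$$

The entries of $r$ span the polynomials of degree less than $k$. Otherwise $cP^H(\lambda I-B)^{-1}$ would annihilate a fixed nonzero vector, and $B$ would have an eigenvector $y$ with $cP^Hy=0$. Adjoining $P^Hy$ to $\mathcal S$ would add a zero column to the residual and project the other columns. This would not increase $\delta$, contrary to the choice of $\mathcal S$.

Write $s=s_R+\mathrm is_I$, where $s_R$ and $s_I=[\,q_I\ \ r_I\,]$ have real coefficients, and let $\bar s=s_R-\mathrm is_I$. All entries of $s_I$ have degree less than $k$. For $\gamma\in[-1,1]$ and $v\in[-1,1]^m$, define
$$\hat s=[\,\hat q\ \ \hat r\,]=s_R+\gamma s_I,\qquad g=g_{\gamma,v}=\hat q+\hat rv,\qquad d=\hat r(\lambda I-H)-\hat qc.$$
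The polynomial $g$ is real and monic of degree $k$.

We have $\hat s=\kappa s+\bar\kappa\bar s$ with $\kappa=(1-\mathrm i\gamma)/2$. Since $H$ and $c$ are real, (4.3) gives $d=-\kappa sF-\bar\kappa\bar s\bar F$. Also $s$ and $\bar s$ equal $\hat s+(\pm\mathrm i-\gamma)s_I$. Hence
$$\|d(\lambda)\|\le2\tau\big(\|\hat s(\lambda)\|+\|s_I(\lambda)\|\big),\qquad\lambda\in\mathbf C. \tag{4.4}$$
Let $\hat c$ be the coefficient of $\lambda^{k-1}$ in $\hat r$. Comparing coefficients of $\lambda^k$ in the two expressions for $d$ gives
$$\|\hat c-c\|\le2\tau. \tag{4.5}$$

Since $\|B\|\le1$, for $|\lambda|\ge8m$ we have $|q/\lambda^k-1|\le e^{1/8}-1<1/7$ and $\|r/\lambda^k\|\le1/(6m)$. The same bounds hold for the conjugate polynomials. Thus $|g/\lambda^k-1|\le2/7+1/3<1$ there, and every zero of $g$ has modulus less than $8m$.

**Step 2: the choice of $\gamma$ and $v$.** We claim that these can be chosen so that $g$ has simple zeros $\mu_l$ and
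$$\|\hat r(\mu_l)\|=O(m^{5/2})\,\Delta_l|g'(\mu_l)|,\qquad\|s_I(\mu_l)\|=O(m^6)\,\Delta_l|g'(\mu_l)|. \tag{4.6}$$
Here $\Delta_l$ is as in Lemma 4.2 if $k\ge2$, and $\Delta_1=1$ if $k=1$. For $k=1$ take $\gamma=0$ and $v=0$. Then $g'=1$, and $\hat r$ and $s_I$ are constant rows of norm at most $2$.

Let $k\ge2$, $\epsilon=1/(4m^2)$, and $t=\epsilon/(64k)$. The discriminant of $g_{\gamma,v}$ is a polynomial in $(\gamma,v)$ of degree at most $2k-2$ in each variable. It is not identically zero, because $g_{\mathrm i,v}=q+rv$ runs through all monic polynomials of degree $k$ as $v$ runs through $\mathbf C^m$. Consider the $2m+1$ families
$$g_{\gamma+\theta,\,v},\qquad g_{\gamma,\,v+\theta e_a},\qquad g_{\gamma+t,\,v+\theta e_a},\qquad1\le a\le m, \tag{4.7}$$
with complex $|\theta|<\epsilon$. Each is affine in $\theta$.

Draw $(\gamma,v)$ uniformly from $[-1,1]^{m+1}$. For a given family, condition on all coordinates except the one shifted by $\theta$. Almost surely, the family contains a polynomial with a multiple zero only if that coordinate is within $\epsilon$ of one of at most $2k-2$ points. This has probability at most $(2k-2)\epsilon$. Since $(2m+1)(2k-2)\epsilon<1$, we can fix $(\gamma,v)$ so that all the polynomials (4.7) have simple zeros.

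Put $h=q_I+r_Iv$. Lemma 4.2, applied to the first two types of family, gives
$$|h(\mu_l)|,\ |\hat r(\mu_l)e_a|\ \le\ 4\epsilon^{-1}\Delta_l|g'(\mu_l)|. \tag{4.8}$$
This proves the first estimate in (4.6).

For the second, pass from $g$ to $g_{\gamma+t,v}$ and then to
$$\tilde g=g_{\gamma+t,\,v+te_a}=g+th+t\,\hat re_a+t^2r_Ie_a. \tag{4.9}$$
By Lemma 4.2 the first move displaces $\mu_l$ by at most $\Delta_l/(4k)$. Since $\Delta_p\le|\mu_l-\mu_p|$ for $p\ne l$, the new gap at this zero is at most $2\Delta_l$. The second move displaces it by at most $\Delta_l/(2k)$. The zeros of $\tilde g$ therefore satisfy $|\tilde\mu_l-\mu_l|\le\Delta_l/k$, and
$$|\tilde g(\mu_l)|\le\frac{\Delta_l}{k}\prod_{p\ne l}\Big(1+\frac1k\Big)|\mu_l-\mu_p|\le\frac ek\,\Delta_l|g'(\mu_l)|.$$
Combining this with (4.8) and (4.9) yields
$$|r_I(\mu_l)e_a|\le\frac3{kt^2}\,\Delta_l|g'(\mu_l)|=O(m^5)\,\Delta_l|g'(\mu_l)|.$$
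Since $q_I=h-r_Iv$, the second estimate in (4.6) follows.

**Step 3: residues.** Define
$$x_l=\frac{\hat r(\mu_l)}{\Delta_l\,g'(\mu_l)}.$$
Because $g$ and $\hat r$ are real, the triples are closed under conjugation, and (4.1) holds. At a zero of $g$ we have $\hat q=-\hat rv$. Hence
$$d(\mu_l)=\hat r(\mu_l)(\mu_lI-G),\qquad\|\hat s(\mu_l)\|\le\sqrt{m+1}\,\|\hat r(\mu_l)\|.$$
The first two bounds in (4.2) now follow from (4.4) and (4.6). Finally, $\sum_l\Delta_lx_l$ is the sum of the residues of $\hat r/g$, which equals $\hat c$. The third bound is thus (4.5). □

### 4.3. Selecting real rows.

The rows $x_l$ may be nearly dependent, so some must be discarded. Conjugate rows have to be kept or discarded together.

LEMMA 4.4. *Let $G$ and $c$ be real, let $N,K\ge1$, and let $0<\eta\le1$. Suppose that $k<m$ triples $(\mu_l,x_l,\Delta_l)$ with distinct $\mu_l$ form a set closed under conjugation and satisfy*
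$$\|G\|+|\mu_l|\le N,\quad\|x_l\|\le K,\quad\|x_lG-\mu_lx_l\|\le\eta,\quad\Big\|c-\sum_l\Delta_lx_l\Big\|\le\eta.$$
*Suppose also that $0<\Delta_l\le2N$, and that $\Delta_l\le2|\operatorname{Im}\mu_l|$ for nonreal $\mu_l$. Then there is a real orthogonal projector $\Pi$ of rank at least $m-k$ with*
$$\|(I-\Pi)G\Pi\|+\|c\,\Pi\|\le20k^{3/2}\sqrt{NK\eta}.$$

*Proof.* Retain only the indices with $\operatorname{Im}\mu_l\ge0$. For real $\mu_l$ put $X_l=x_l$ and $b_l=N$. For nonreal $\mu_l$ put
$$X_l=\begin{bmatrix}\operatorname{Re}x_l\\ \operatorname{Im}x_l\end{bmatrix},\qquad b_l=\operatorname{Im}\mu_l.$$
Then $\|X_l\|\le K$ and $X_lG=M_lX_l+E_l$ with $\|E_l\|\le\eta$. Here $M_l=\mu_l$ in the real case, and otherwise
$$M_l=(\operatorname{Re}\mu_l)I+b_lJ,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Up to an error $\eta$, the row $c$ is a combination of the first rows of the $X_l$, with coefficients of modulus at most $4b_l$.

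For a set $\mathcal I$ of indices, stack the corresponding blocks into $X_{\mathcal I}$. Let $\Pi_{\mathcal I}$ be the projector onto its null space, and put $\beta(\mathcal I)=\|(I-\Pi_{\mathcal I})G\Pi_{\mathcal I}\|$. Since $X_{\mathcal I}G\Pi_{\mathcal I}=E_{\mathcal I}\Pi_{\mathcal I}$,
$$\beta(\mathcal I)\le\sqrt k\,\eta\,\|X_{\mathcal I}^+\|, \tag{4.10}$$
where $+$ denotes the pseudoinverse.

For $l\notin\mathcal I$, let $y\ge z$ be the singular values of $X_l\Pi_{\mathcal I}$, with $y=z$ when there is one row. We claim that
$$b_ly\le Nz+K\beta(\mathcal I)+\eta. \tag{4.11}$$
This is immediate for one row. For two rows, write $\Pi=\Pi_{\mathcal I}$ and observe that
$$b_lJX_l\Pi=X_l\Pi(G-(\operatorname{Re}\mu_l)I)\Pi+X_l(I-\Pi)G\Pi-E_l\Pi.$$
Multiply on the left by the transposed left singular vector belonging to $z$. The rotation $J$ turns it into the one belonging to $y$, up to sign. Taking norms gives (4.11).

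Set $\sigma=2\sqrt{Kk\eta}$. Let $w_l=\sqrt N/\sigma$ for a block with one row and $w_l=b_l/\sigma^2$ for a block with two. Choose $\mathcal I$ to maximize
$$\Phi(\mathcal I)=\det(X_{\mathcal I}X_{\mathcal I}^T)^{1/2}\prod_{l\in\mathcal I}w_l,\qquad\Phi(\emptyset)=1.$$
For every $l$, let $y_l\ge z_l$ now be the singular values of $X_l\Pi_{\mathcal I\setminus\{l\}}$. Adjoining $l$ to $\mathcal I\setminus\{l\}$ multiplies $\Phi$ by $b_ly_lz_l/\sigma^2$ for two rows, and by the square root of this number for one row. Maximality therefore gives
$$b_ly_lz_l\ge\sigma^2\quad(l\in\mathcal I),\qquad b_ly_lz_l\le\sigma^2\quad(l\notin\mathcal I). \tag{4.12}$$

We first bound $\beta(\mathcal I)$. Suppose that $\mathcal I\ne\emptyset$ and let $z_*=\min_{l\in\mathcal I}z_l$, so that $0<z_*\le K$. A row $a$ with blocks $a_l$ satisfies $\|aX_{\mathcal I}\|\ge z_*\|a_l\|$ for every $l\in\mathcal I$, as is seen by multiplying by $\Pi_{\mathcal I\setminus\{l\}}$. Hence $\|X_{\mathcal I'}^+\|\le\sqrt k/z_*$ for all $\mathcal I'\subseteq\mathcal I$, and (4.10) gives $\beta(\mathcal I')\le k\eta/z_*$. At an index attaining $z_*$, (4.11) and (4.12) imply
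$$\sigma^2\le Nz_*^2+Kk\eta+K\eta\le Nz_*^2+\sigma^2/2.$$
Thus $z_*\ge\sigma/\sqrt{2N}$ and
$$K\beta(\mathcal I)\le\sqrt N\sigma/2. \tag{4.13}$$
This also holds for $\mathcal I=\emptyset$, since $\beta(\emptyset)=0$.

Now let $l\notin\mathcal I$. Multiply (4.11) by $b_ly_l$ and use (4.12), (4.13), and $\eta\le\sqrt N\sigma/2$. The result is
$$(b_ly_l)^2\le N\sigma^2+\sqrt N\sigma\,b_ly_l,$$
so $b_ly_l\le2\sqrt N\sigma$. The selected blocks are annihilated by $\Pi_{\mathcal I}$, and therefore
$$\|c\,\Pi_{\mathcal I}\|\le\eta+\sum_{l\notin\mathcal I}4b_ly_l\le9k\sqrt N\sigma.$$
Together with (4.13), this gives the stated bound. The rank condition holds because $X_{\mathcal I}$ has at most $k$ rows. □

### 4.4. Proof of Theorem 4.1.

We may scale so that $\nu=1$, and we may assume $C_1\ge2$. Take any $\tau>\delta_j^{\mathbf C}$. If $\|c\|\le\tau$, then $\delta(\mathbf R^m)\le\min(1,\tau)\le\sqrt\tau$. If $C_1m^6\tau>1$, then $\delta_j^{\mathbf R}\le1\le\sqrt{C_1}\,m^3\sqrt\tau$.

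In the remaining case, apply Lemma 4.3 and then Lemma 4.4 with
$$N=10m,\qquad K=C_1m^{5/2},\qquad\eta=C_1m^6\tau.$$
The range $\mathcal S$ of the resulting projector is real and has dimension at least $j$. Since $H=G+vc$,
$$\delta(\mathcal S)\le(1+\|v\|)\big(\|(I-\Pi)G\Pi\|+\|c\,\Pi\|\big)=O(m^{27/4})\sqrt\tau.$$
Letting $\tau$ decrease to $\delta_j^{\mathbf C}$ completes the proof. □

## 5. Other work on deflation and real perturbations.

The problem comes from [10, §6.1]. Inequality (4.11) extends Lemma 6.1 of that paper to approximate eigenvectors taken modulo a nearly invariant subspace. Theorem 3.1 does not contradict the conditional stability result [10, Theorem 7.1], which concerns rounding errors in the similarity transformation. It shows that, without a conditioning assumption, the *discarded residual* cannot be kept at the level of complex locking by any real procedure. This includes real deflation of Stewart's Krylov–Schur decompositions [13]. It also includes aggressive early deflation by real perturbations of the window and spike. Braman, Byers, and Mathias [2] introduced that technique and related it to the distance to uncontrollability.

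After transposition, $\delta_1^{\mathbf C}$ is the distance to uncontrollability characterized by Eising [5], and $\delta_1^{\mathbf R}$ is the real controllability radius studied by Hu and Davison [7]. Karow and Kressner [8] give examples in which a structured distance and the unstructured one differ by an arbitrary amount. Kressner, Mengi, Nakić, and Truhar [9] study the complex distance to pencils with several eigenvalues. The survey of Noferini and Poloni [11] discusses the real distance to uncontrollability and, more generally, real inputs whose nearest solutions are complex. We know of no earlier bound for $\delta_j^{\mathbf R}$ in terms of $\delta_j^{\mathbf C}$ with an exponent independent of $j$ and $m$, nor of examples that force the exponent down to $1/2$.

Several tools in §4 are borrowed. The replacement of $H$ by $H-vc$ is output injection [14]. Univalent function estimates for the zeros of polynomials were used by Smale [12]. Selection by maximal volume is familiar from rank-revealing factorizations [6]. A square root also arises from balancing perturbation against conditioning in approximate diagonalization [1, 3], although those results are not used here.

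## 6. Conclusions.

The best exponent that bounds the error of real locking by that of complex locking, in all dimensions at once, is $1/2$. For a single vector it is $2/3$. Accepting any fixed fraction of the vectors that complex arithmetic can lock does not improve the exponent $1/2$.

The upper bound has limitations. Its real subspace need not be close to the complex one or carry the same Ritz values, and we have not analyzed the construction in floating point arithmetic. The power $m^7$ has not been optimized. The proof uses a residual of rank one, so it does not cover block Arnoldi factorizations. Finally, for fixed $j\ge2$ our results place the optimal exponent between $1/2$ and $1/2+1/(4\lceil j/2\rceil+2)$, and its exact value remains open.
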